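# Where Gaussian and Besov-Laplace priors separate: sharp $L^1$-contraction rates for covariate-based intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian estimation of the intensity of a covariate-driven Poisson process observed over a growing window. Besov-Laplace priors are known to be minimax-optimal in $L^1$-loss over the spatially inhomogeneous spaces $B^\beta_1$, and Gaussian priors have been expected to fail there. We ask at which integrability index $p$ the two families actually separate. For rescaled wavelet priors on the log-intensity, we determine the exact contraction exponents over bounded Besov classes with $0<p\le1$, for every tuning. Gaussian priors turn out to be optimal at $p=1$, and at no smaller index. Smoothness-matching Besov-Laplace priors attain the minimax exponent precisely when $p\ge1/2$, and rougher ones do so for every Besov space that embeds compactly into $L^1$. For intensities with jumps, the usual Besov-Laplace prior squares the error that a Gaussian prior of the same bandwidth incurs at an edge. These results follow from a two-sided bound valid for every bounded log-intensity. It rests on the fact that, in $L^1$, the error of linearising the model is a Kullback-Leibler divergence.

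## 1 Introduction

In many spatial data sets, the rate at which events occur at a location $x$ is modelled as $\rho(Z(x))$, where $Z$ is an observed covariate field and $\rho$ is unknown. Threshold effects can make $\rho$ vary abruptly over a small part of the covariate space, and it matters which priors can recover such features.

Kernel estimators of $\rho$ were proved consistent over increasing domains in [15], and the first posterior contraction rates were obtained in [14]. Dolmeta and Giordano [9] showed that rescaled Gaussian priors attain the minimax $L^1$-rate $n^{-\beta/(2\beta+d)}$ for Hölder ground truths, and that rescaled Besov-Laplace priors attain it over $B^\beta_1$ for $\beta>d+1$. After their Theorem 3.5, they argue that no tuning of a Gaussian prior should be expected to match the second result. The evidence is the lower bound of [3], which however concerns $L^2$-loss.

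The loss matters here, since linear estimators are classically optimal in $L^1$ when $p\ge1$ [11]. In white noise, this settles the behaviour of Gaussian series priors by conjugacy. It does not cover a Poisson likelihood, nor Laplace coefficients. Arguments based on prior mass and testing, as in [2, 9, 13], yield a common rate for the $L^1$ and Hellinger distances, so they cannot exploit the weaker loss.

The sharpest available results for Besov-Laplace priors are those of [7], which give matching upper and lower bounds in white noise, for Hilbert-Sobolev losses and $p\ge1$. In the same model, [1] obtains near-minimax $L^r$-rates for heavy-tailed priors, again with $p\ge1$. For Poisson likelihoods, [8] treats Gaussian priors with Sobolev ground truths and losses.

### 1.1 Main contributions

We locate the point at which the priors of [9] separate in $L^1$-loss. Theorem 3.2 shows that the rescaled Gaussian wavelet prior is minimax-optimal over $B^\beta_1$, without logarithmic factors, contrary to the above expectation. For $p<1$, every tuning of it is polynomially sub-optimal.

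Theorem 3.3 shows that a correctly rescaled Besov-Laplace prior of regularity $\alpha$ attains the minimax exponent if and only if $p\ge\alpha/(\alpha+\beta)$. For the choice $\alpha=\beta$ made in [9], the threshold is $1/2$, in every dimension and at every admissible smoothness. Theorem 3.4 quantifies edge preservation for a fixed intensity with jumps, such as the Blocks function, which is simulated in [9] but lies outside its theory.

The proofs start from the identity
$$\rho-\rho_0=\rho_0u+\rho_0(e^u-1-u),\qquad u=\ln(\rho/\rho_0).$$
The $L^1$-norm of the last term is the Poisson Kullback-Leibler divergence, which is of the order of the *square* of the prior mass rate. A polynomially sub-optimal preliminary rate therefore suffices to linearise the problem, even at a discontinuous ground truth, where there is no consistency in supremum norm.

The other tools are borrowed. We use information inequalities as in [16], a coefficient-wise analysis in the spirit of [4], and integration by parts under the posterior, which was applied to Laplace priors in linear regression in [6]. The bias terms are of the kind familiar from wavelet shrinkage [10]. All proofs are in the Supplement.

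## 2 The covariate-driven model and the posterior distribution

Let $Z$ be a jointly measurable stationary field on $\mathbb R^D$ with values in $[0,1]^d$ and marginal law $\nu$. Let $\mathcal W_n$ be the centred cube of volume $n$. We observe the restriction $Z^{(n)}$ of $Z$ to $\mathcal W_n$ and a point pattern $N^{(n)}$ which, given $Z^{(n)}$, is Poisson with intensity $\rho(Z(x))$. The occupation measure of the covariates is
$$\mu_n(f):=\frac1n\int_{\mathcal W_n}f(Z(x))\,dx .$$
We write $\rho=e^w$ and assign a prior $\Pi_n$ to $w$, so that
$$d\Pi_n(w\mid N^{(n)},Z^{(n)})\propto\exp\Big(\sum_{x\in N^{(n)}}w(Z(x))-n\mu_n(e^w)\Big)d\Pi_n(w).$$

The data are generated by $\rho_0=e^{w_0}$. We consider the population loss $\|\rho-\rho_0\|_{L^1(\nu)}$ of [9], and the loss
$$\Delta_n:=\|w-w_0\|_{1}+\mu_n(|\rho-\rho_0|).$$
Here $\|\cdot\|_r$ is the Lebesgue $L^r$-norm on $[0,1]^d$, and the second summand is the empirical distance of [9, 14]. If $|w_0|\le B$, then $\Delta_n$ also controls the population loss of $\min(\rho,e^B)$.

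## 3 Main results

We say that the posterior contracts at rate $r_n$ over a class $\mathcal B$ if, for every $M_n\to\infty$,
$$\sup_{w_0\in\mathcal B}\mathrm E_{\rho_0}\Pi_n(\text{loss}>M_nr_n\mid N^{(n)},Z^{(n)})\to0 .$$
The *contraction exponent* is the supremum of the $r$ for which $n^{-r}$ is such a rate.

### 3.1 Notation and function classes

Let $(\psi_\ell)$ be an orthonormal basis of boundary-corrected Daubechies wavelets on $[0,1]^d$, of regularity exceeding $\max(1,\beta)$; see [12, Section 4.3]. The set $\mathcal I_j$ of indices at level $j\ge0$ has cardinality $\simeq2^{jd}$, with the coarse scaling functions placed in $\mathcal I_0$. In any expression involving $\ell$, the letter $j$ denotes its level. We use the following standard facts.

* Each $\psi_\ell$ is supported in a cube $Q_\ell\subseteq[0,1]^d$ of side $\simeq 2^{-j}$, and these cubes have bounded overlap within a level. Also, $|\psi_\ell|\lesssim2^{jd/2}$ and $|\nabla\psi_\ell|\lesssim2^{j+jd/2}$.
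* The span of the levels below $j$ has an orthonormal basis of $\simeq 2^{jd}$ scaling functions $\varphi_{jk}$ with the same properties. The projection $P_j$ onto it is thus uniformly bounded on $L^\infty$, and from finite measures into $L^1$.

For $\beta,B>0$ and $0<p\le1$, let $\mathcal B^\beta_p$ be the set of Borel functions $w$ with
$$\sup|w|\le B,\qquad 2^{-jd}\sum_{\ell\in\mathcal I_j}\big|2^{jd/2}\langle w,\psi_\ell\rangle\big|^p\le B^p2^{-j\beta p}\quad\text{for all }j .$$
This is a wavelet ball of $B^\beta_{p\infty}$ intersected with a ball of $L^\infty$. For $\beta>d$, every ball of the space $B^\beta_1$ of [9] lies in $\mathcal B^\beta_1$ for some $B$. Set
$$\beta_\infty:=(\beta-d/p)_+,\qquad\beta_1:=p\beta+(1-p)\beta_\infty .$$
Note that $\beta_1\le\beta$, with equality only if $p=1$. In both losses, no procedure is faster than $n^{-\beta/(2\beta+d)}$ over $\mathcal B^\beta_p$; see Appendix A.2.

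### 3.2 Assumptions on the covariates

**Condition 3.1.** *The law $\nu$ has a positive Lipschitz density $v$ on $[0,1]^d$. There is $K_0\ge1$ such that, for all $n$ and all Borel $f$ with $|f|\le1$,*
$$\mathrm E\exp\big(n(\mu_n-\nu)(f)\big)\le\exp\big(K_0\,n\,\nu(f^2)\big).$$

This replaces the concentration inequality for Lipschitz functions assumed in [9], which does not apply to discontinuous ground truths. It holds for transformed Gaussian fields with sufficiently fast polynomial decay of correlations, including the covariates simulated in [9]; see Appendix A.1. The measure $\mu_n$ is allowed to be singular.

### 3.3 Sharp contraction rates for Gaussian priors

We define both priors at once, taking $q=2$ in the Gaussian case and $q=1$ in the Besov-Laplace case. Fix a regularity $\alpha>d/q$ and a rescaling parameter $s>0$. Choose $J\in\mathbb N$ with $2^J\simeq n^{1/(2s+d)}$, and put
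$$\varepsilon_n:=(2^{Jd}/n)^{1/2}\simeq2^{-Js},\qquad\gamma:=\alpha-d/q.$$
Let $\Pi_n$ be the law of
$$w=\sum_\ell\theta_\ell\psi_\ell,\qquad\theta_\ell=\sigma_\ell g_\ell,\qquad\sigma_\ell\simeq n^{-1/2}2^{-(\gamma+d/2)(j-J)},\tag{3.1}$$
where the $g_\ell$ are i.i.d. with density proportional to $e^{-|t|^q/q}$. The series converges uniformly almost surely, and $\|w\|_\infty$ has finite mean. The rescaled wavelet priors of [9] correspond to $s=\alpha$.

**Theorem 3.2.** *Assume Condition 3.1 and let $q=2$. In the loss $\Delta_n$, the contraction exponent over $\mathcal B^\beta_p$ equals*
$$\frac{\min\{s,\ \beta_1,\ 2\alpha\}}{2s+d}.$$
*If $s=\beta_1<2\alpha$, the posterior contracts at rate $n^{-\beta_1/(2\beta_1+d)}$. In the population loss, the exponent is never larger, and both statements hold unchanged when $\min(s,\beta p)\ge d$.*

In particular, the Gaussian wavelet prior of [9] with $\alpha=\beta>d$ attains the minimax rate over $B^\beta_1$ in $L^1(\nu)$. For $p<1$, the best exponent over all tunings is $\beta_1/(2\beta_1+d)$, which is sub-optimal.

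### 3.4 Sharp contraction rates for Besov-Laplace priors

**Theorem 3.3.** *Assume Condition 3.1 and let $q=1$. In the loss $\Delta_n$, the contraction exponent over $\mathcal B^\beta_p$ equals*
$$\frac1{2s+d}\min\Big\{s,\ \frac{\beta(\alpha+s)}{\alpha+\beta},\ \frac{\beta_1(\alpha+s)}{\alpha+\beta_\infty}\Big\}.\tag{3.2}$$
*It is the minimax exponent if and only if $s=\beta$ and $p\ge\alpha/(\alpha+\beta)$. If $s=\beta$ and $p>\alpha/(\alpha+\beta)$, the posterior contracts at rate $n^{-\beta/(2\beta+d)}$. In the population loss, the exponent is never larger, and all statements hold unchanged when $\min(s,\beta p)\ge d$.*

Since $\alpha$ can be arbitrarily close to $d$, some Besov-Laplace prior is optimal as soon as $\beta>d(1/p-1)$. This is the condition for $B^\beta_{p\infty}$ to embed compactly into $L^1$.

The three terms in (3.2) come from the posterior spread, a dense configuration of coefficients and a sparse one. The same structure was found for Hilbert losses in white noise in [7], whose first two terms in $L^2$-loss coincide with ours. The sparse term differs, and it determines the threshold.

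### 3.5 Intensities with jumps

**Theorem 3.4.** *Assume Condition 3.1 with $d=1$. Let $w_0$ be a fixed piecewise $C^\beta$ function with finitely many pieces and at least one jump. Take $1\le s\le\beta$ and put $h_n=n^{-1/(2s+1)}$. For every $M_n\to\infty$,*
$$\mathrm E_{\rho_0}\Pi_n\big(\underline r_n/M_n\le\|\rho-\rho_0\|_{L^1(\nu)}\le M_n\overline r_n\mid N^{(n)},Z^{(n)}\big)\to1,$$
*where $\underline r_n=\overline r_n=h_n$ for Gaussian priors, while for Besov-Laplace priors*
$$\underline r_n=h_n^s+h_n^{1+s/\alpha},\qquad\overline r_n=h_n^s+(\ln n)^{4\alpha+8}h_n^{1+s/\alpha}.$$

With the tuning $s=\alpha$, a jump therefore costs $h_n$ under the Gaussian prior and, up to logarithms, $h_n^2$ under the Besov-Laplace prior.

For a step function such as Blocks, $\beta$ is arbitrary. The best Gaussian rate in the theorem is then $n^{-1/3}$. The best Besov-Laplace rate with $s=\alpha$ is $n^{-2/5}$, up to logarithms. Taking $1<\alpha<s/(s-1)$ instead gives $n^{-s/(2s+1)}$, whose exponent can be arbitrarily close to the parametric value $1/2$.

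## 4 Discussion

In $L^1$-loss, the advantage of Besov-Laplace priors appears only below $p=1$. This is also the natural range for functions with edges, since a piecewise $C^\beta$ function of one variable, with $\beta\ge1$, belongs to $\mathcal B^\beta_{1/\beta}$.

Our results do not contain those of [9]. We treat only wavelet series priors with the exponential link, we use a different condition on the covariates, and our radii carry a slowly diverging factor $M_n$. We also do not prove the upper bounds of Theorems 3.2 and 3.3 in the population loss when $\min(s,\beta p)<d$, unless the draws are capped at $e^B$. The obstacle is that a draw might have a tall spike at covariate values that were never observed. Finally, the priors are not adaptive, and we do not know whether a hyper-prior on $(\alpha,s)$ selects a tuning that is optimal in $L^1$.

# Supplementary Material

## A Background material

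### A.1 Gaussian covariates

Let $\tilde Z$ have $d$ independent, centred, stationary Gaussian components with unit variance and covariances bounded in modulus by $C(1+|x|)^{-D'}$, where $D'>D$. Obtain $Z$ by applying the standard normal c.d.f. to each component, so that $\nu$ is uniform.

We use Theorem 1(i) of [5]. If $X_1,\dots,X_k$ are jointly Gaussian standard normal vectors whose joint covariance matrix is at most $P$ times the identity, then $\mathrm E\prod_if_i(X_i)\le\prod_i(\mathrm Ef_i(X_i)^P)^{1/P}$ for all measurable $f_i\ge0$.

Divide $\mathcal W_n$ into cubes $x_i+[0,a]^D$ with $a\in[1/2,1]$, and put $f_0=f-\nu(f)$. Then $n(\mu_n-\nu)(f)$ is the average over $y\in[0,a]^D$ of $a^D\sum_if_0(Z(x_i+y))$. The absolute row sums of the covariance matrix of $(\tilde Z(x_i+y))_i$ are bounded by a constant $P$. Jensen's inequality and the cited result give
$$\ln\mathrm Ee^{n(\mu_n-\nu)(f)}\le\frac{n}{Pa^D}\ln\nu\big(e^{Pa^Df_0}\big)\lesssim n\nu(f^2),$$
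which verifies Condition 3.1.

### A.2 The minimax lower bound

Take $J$ as in Section 3.3 with $s=\beta$. For small $t>0$, the functions $tn^{-1/2}\sum_{\ell\in\mathcal I_J}\pm\psi_\ell$ belong to $\mathcal B^\beta_p$. Changing one sign gives a Kullback-Leibler divergence $\lesssim t^2$ between the laws of the data. Changing $k$ signs moves both $w$ and $e^w$ by $\gtrsim t\varepsilon_nk2^{-Jd}$ in $L^1$, by (B.2) below. Assouad's lemma then yields a lower bound of order $\varepsilon_n$ in both losses.

## B A general two-sided bound and proofs of Theorems 3.2–3.4

We drop the index $n$ from $\varepsilon_n$ and $\mu_n$. Write $\theta_{0\ell}=\langle w_0,\psi_\ell\rangle$, $c_\ell=2^{jd/2}|\theta_{0\ell}|$ and $\tau_j=\varepsilon2^{\alpha(j-J)}$. Define
$$\begin{aligned}a_\ell&=c_\ell\min(1,2^{2\alpha(j-J)}),&L&=J,&&\text{if }q=2,\\ a_\ell&=\min(c_\ell,\tau_j),&L&=\min\{j:\tau_j\ge1\},&&\text{if }q=1,\end{aligned}$$
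and
$$b_j=2^{-jd}\sum_{\ell\in\mathcal I_j}a_\ell,\qquad b=\sum_jb_j,\qquad\delta^2=\varepsilon^2+\sum_\ell2^{-jd}c_\ell a_\ell .$$
Thus $b$ measures the $L^1$-bias of linear shrinkage or of soft thresholding, while $\delta$ is the rate produced by a prior mass calculation. For bounded $w_0$ we have $c_\ell\lesssim1$, and hence $\delta^2\lesssim\min(1,\varepsilon^2+b)$.

**Theorem B.1.** *Assume Condition 3.1. Let $w_0$ be a Borel function, possibly depending on $n$, with $\sup|w_0|\le B$. Put*
$$r^-=\varepsilon+\sup_jb_j,\qquad r^+=\begin{cases}\varepsilon+b,&q=2,\\ \varepsilon+b+(\ln n)^{4\alpha+8}\delta^2,&q=1.\end{cases}$$
*Then, for every $M_n\to\infty$,*
$$\mathrm E_{\rho_0}\Pi_n\big(r^-/M_n\le\Delta_n\le M_nr^+\mid N^{(n)},Z^{(n)}\big)\to1 .$$
*The upper bound also holds for the population loss if $2^{Ld}\delta^2=O(1)$, and the lower bound does if $\delta^2=o(r^-)$.*

On each class $\mathcal B^\beta_p$ we have $b_j\lesssim2^{-j\beta p}$. The two bounds therefore agree up to a power of $\ln n$ at every ground truth in the class.

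*Proof.* Throughout, $n$ is large, and constants depend on $w_0$ only through $B$.

**Step 0: notation and preliminary estimates.** The definitions give
$$2^{jd/2}\sigma_\ell\simeq\varepsilon2^{-\gamma(j-J)}\simeq\varepsilon^{1-q}2^{-\gamma(j-L)}\frac{2^{Ld}}n,\qquad\frac{2^{Ld}}n\lesssim\varepsilon.\tag{B.1}$$
For $q=1$ they also give $1/(n\sigma_\ell)\simeq2^{-jd/2}\tau_j$ and $\tau_j\simeq2^{\alpha(j-L)}$. Put $\tilde\sigma_\ell=\min(\sigma_\ell,n^{-1/2})$.

For a function or signed measure $x$, let $x_\ell$ be its integral against $\psi_\ell$. For a set of indices $\Lambda$, put $\|x\|_\Lambda=\sum_{\ell\in\Lambda}2^{-jd/2}|x_\ell|$. Then
$$\|x\|_{\mathcal I_j}\lesssim\|P_{j+1}x\|_1\lesssim\|x\|_1,\qquad\Big\|\sum_{\ell\in\Lambda}x_\ell\psi_\ell\Big\|_1\lesssim\|x\|_\Lambda.\tag{B.2}$$

Let $u=w-w_0$ and $\bar u=\operatorname{clip}(u)$, where clip is the projection onto $[-1,1]$. Let $\phi(t)=e^t-1-t$ and $H(t)=\min(t^2,|t|)\lesssim\phi(t)$. Let $Y$ be the counting measure of the values $Z(x)$, $x\in N^{(n)}$, and put $\xi=Y-n\rho_0\mu$. The log-likelihood ratio is
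$$\mathcal L(w)=\xi(u)-nK,\qquad K=\mu(\rho_0\phi(u)).$$
Write $\Pi^*$ for the posterior and $I=\mathrm{KL}(\Pi^*\|\Pi_n)$. We repeatedly use the Donsker-Varadhan inequality
$$\Pi^*[F]\le I+\ln\Pi_n[e^F].\tag{B.3}$$

For a constant $A\in\mathbb N$ to be fixed in Lemma B.2, let $\Omega$ be the event that:

* every dyadic cube $Q$ of side $2^{-L-A}$ satisfies $\nu(Q)/2\le\mu(Q)\le2\nu(Q)$ and $Y(Q)\le4e^Bn\nu(Q)$;
* $|\xi_\ell|\le\sqrt n\ln n$ whenever $j<L+A$.

By (B.1), $n\nu(Q)$ grows at least like a power of $n$. Chernoff's bound under Condition 3.1, followed by Bernstein's inequality for Poisson integrals given $Z$, shows that $\mathrm P(\Omega)\to1$. On $\Omega$, a cube of side $\lesssim2^{-j}$ with $j\le L+A$ has $(\mu+Y/n)$-mass $\lesssim2^{-jd}$, with a constant independent of $A$.

It suffices to work under the joint law $\mathbb P$ of the data conditioned on $\Omega$ and of a draw $w\sim\Pi^*$. We write $\mathbb E$ for its expectation. The Poisson moment formulas give $\mathbb E\xi_\ell^2\lesssim n$ for all $\ell$, and $\mathbb E\xi_\ell^4\lesssim n^2+n2^{jd}\lesssim n^2$ for $j<L+A$.

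Lemma B.2 below shows that
$$\mathbb E\Big[K+\int H(u)+\frac In\Big]\lesssim\delta^2,\qquad\mathbb E\|w\|_\infty\lesssim1+2^{Ld}\delta^2.\tag{B.4}$$
For a level $i$ to be chosen, define the weight $m=v\exp(P_iw_0)\simeq1$ and the signed measures $G=(\rho-\rho_0)\mu$ and $R=G-mu\,dz$. Lemma B.3 below shows that
$$\mathbb E\|P_jR\|_1\lesssim\delta^2+\|w_0-P_iw_0\|_2^2+2^{jd}/n\quad\text{for all }j,\tag{B.5}$$
$$\mathbb E\big(\Delta_n-C\nu(|\bar u|)\big)_+\lesssim\delta^2.\tag{B.6}$$
By (B.6) and Markov's inequality, the upper bound for $\Delta_n$ follows once we prove $\mathcal E:=\mathbb E\|u\|_1\lesssim r^+$. Note that $\mathcal E<\infty$ by (B.4).

**Step 1: integration by parts.** Let $V_\ell(t)=|t/\sigma_\ell|^q/q$ and $S_\ell=\partial\mathcal L/\partial\theta_\ell=\xi_\ell-nG_\ell$. We write $V'_\ell$ for $V_\ell'(\theta_\ell)$. Given the other coefficients, $\theta_\ell$ has a log-concave posterior density with logarithmic derivative $S_\ell-V'_\ell$. Hence
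$$\Pi^*[f\,(V'_\ell-S_\ell)]=\Pi^*[\partial f/\partial\theta_\ell]\tag{B.7}$$
for every bounded $f$ that is monotone and locally Lipschitz in $\theta_\ell$.

Take $f=\operatorname{clip}(S_\ell/\sqrt n)$. Since $|S_\ell|\le fS_\ell+\sqrt n$ and $\partial S_\ell/\partial\theta_\ell=-n\mu(\rho\psi_\ell^2)$, we obtain
$$\Pi^*|S_\ell|\le\Pi^*|V'_\ell|+\sqrt n\,\big(1+\Pi^*[\mu(\rho\psi_\ell^2)]\big).\tag{B.8}$$
Now $\rho\lesssim1+\rho_0\phi(u)$, and $\mu(\psi_\ell^2)\lesssim1$ on $\Omega$ for $j<L$. Moreover, $\sum_{\ell:\,j<L}2^{-jd/2}n^{-1/2}\psi_\ell^2\lesssim1$ by (B.1). Using (B.4), every non-random set $\Lambda$ of indices of level below $L$ thus satisfies
$$\mathbb E\|G\|_\Lambda\lesssim\sum_{\ell\in\Lambda}2^{-jd/2}\Big(n^{-1/2}+\frac{\mathbb E|V'_\ell|}n\Big)+\delta^2.\tag{B.9}$$

Choose $C_0$ so that $C_02^{-j}$ bounds the diameters of the cubes $Q_\ell$ and of the supports of the $\varphi_{jk}$. Let $\omega_j(y)$ be the oscillation of $m$ over the points within distance $C_02^{-j}$ of $y$. We have
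$$mu=P_j(mu)+m(u-P_ju)+\int P_j(\cdot,y)\big(m(\cdot)-m(y)\big)u(y)\,dy,$$
and therefore
$$\|u\|_1\lesssim\|P_j(mu)\|_1+\|u-P_ju\|_1+\int\omega_j|u|.\tag{B.10}$$
Finally, let $\bar m_\ell$ be the value of $m$ at the centre of $Q_\ell$, and put $\eta_\ell=\int(m-\bar m_\ell)u\psi_\ell$. Then
$$(mu)_\ell=\bar m_\ell u_\ell+\eta_\ell,\qquad S_\ell=\xi_\ell-n(\bar m_\ell u_\ell+\eta_\ell+R_\ell).\tag{B.11}$$

**Step 2: the upper bound for $q=2$.** Let $k$ be a large integer, and take $i=J-2k$. In this step, $C$ does not depend on $k$, while $C_k$ may. We have $\omega_j\le C2^{J-2k-j}$ and $\|w_0-P_iw_0\|_2^2\le C_k\delta^2$.

For $j\ge J-k$, apply (B.7) and (B.11) with $f=\operatorname{clip}(\theta_\ell/\tilde\sigma_\ell)$. This gives
$$(\sigma_\ell^{-2}+n\bar m_\ell)\,\mathbb E[\theta_\ell f]\le\tilde\sigma_\ell^{-1}+n\bar m_\ell|\theta_{0\ell}|+\mathbb E|\xi_\ell|+n\mathbb E|\eta_\ell|+n\mathbb E|R_\ell| .$$
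The factor on the left is $\gtrsim\tilde\sigma_\ell^{-2}\ge n$, and $|\theta_\ell|\le\theta_\ell f+\tilde\sigma_\ell$. Hence
$$\mathbb E|u_\ell|\le C\big(\tilde\sigma_\ell+|\theta_{0\ell}|+\mathbb E|\eta_\ell|+n\tilde\sigma_\ell^2\,\mathbb E|R_\ell|\big).$$
We sum with weights $2^{-jd/2}$, using $\|\eta\|_{\mathcal I_j}\le C2^{J-2k-j}\|u\|_1$. By (B.2) and (B.5), the last term contributes at most
$$C_k\sum_{j\ge J-k}2^{-2\alpha(j-J)_+}(\delta^2+2^{jd}/n)\le C_k\delta^2,$$
since $2\alpha>d$. Thus $\mathbb E\|u-P_{J-k}u\|_1\le C2^{-k}\mathcal E+C_k(\varepsilon+b)$.

For $j<J-k$ we have $|V'_\ell|/n\le C2^{2\alpha(j-J)}(|\theta_{0\ell}|+|u_\ell|)$. Then (B.9), (B.2) and (B.5) give
$$\mathbb E\|P_{J-k}(mu)\|_1\le\mathbb E\|P_{J-k}G\|_1+\mathbb E\|P_{J-k}R\|_1\le C2^{-2\alpha k}\mathcal E+C_k(\varepsilon+b).$$
Inserting both bounds into (B.10) at level $J-k$ yields $\mathcal E\le C2^{-k}\mathcal E+C_k(\varepsilon+b)$. Choosing $k$ large proves that $\mathcal E\lesssim r^+$.

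**Step 3: the upper bound for $q=1$.** Take $i=L$, so that $\|w_0-P_Lw_0\|_2^2\lesssim\delta^2$. Put $\kappa=(\ln n)^{-2}$ and $O_j=\{\omega_j>\kappa\}$. We first show that
$$\sum_{j=J}^L\tau_j\operatorname{vol}(O_j)\lesssim(\ln n)^{4\alpha+8}\delta^2.\tag{B.12}$$
The bounds on $\psi_\ell$ and its gradient give
$$\omega_j(y)\lesssim2^{-j}+\sum_{j'<L}\min(1,2^{j'-j})\max_{\ell'} c_{\ell'},$$
where the maximum runs over the $\ell'\in\mathcal I_{j'}$ with $Q_{\ell'}$ within distance $C_02^{-j}$ of $y$. As $L\lesssim\ln n$, each $y\in O_j$ must have such an index with $c_{\ell'}>(\ln n)^{-4}$ and $j\le j'+4\log_2\ln n$. One such index covers a volume $\lesssim2^{-d\min(j,j')}$ of $O_j$. Since $\alpha>d$ and $\tau_{j'}<1$, its total contribution to the left side of (B.12) is at most a multiple of
$$(\ln n)^{4\alpha}\tau_{j'}2^{-j'd}\le(\ln n)^{4\alpha+8}2^{-j'd}c_{\ell'}a_{\ell'} .$$
Summing over $\ell'$ proves (B.12).

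We now bound the three terms of (B.10) at level $L$. Since $|u|\le1+H(u)$, the third has expectation $\lesssim\kappa\mathcal E+\operatorname{vol}(O_L)+\delta^2\lesssim\kappa\mathcal E+r^+$.

For the second, apply (B.3) to $F=tn\sum_{\ell:\,j\ge L}2^{-jd/2}|\theta_\ell|$ with a small constant $t>0$. The coefficient of $|g_\ell|$ in $F$ is $\simeq t/\tau_j$, hence at most $1/2$, and $\ln\mathrm Ee^{x|g_\ell|}\le2x$ for $0\le x\le1/2$. Therefore $\ln\Pi_n[e^F]\lesssim n\varepsilon$. Also, $c_\ell\lesssim a_\ell$ for $j\ge L$. It follows that $\mathbb E\|u-P_Lu\|_1\lesssim\delta^2+\varepsilon+b$.

For the first term, split the indices of level below $L$ into two sets. Let $\Lambda'$ contain those with $j\ge J$, $c_\ell\le\tau_j$ and $\operatorname{osc}_{Q_\ell}m\le\kappa$. Let $\Lambda$ contain the others.

On $\Lambda$ we use (B.9), with $|V_\ell'|/n\simeq2^{-jd/2}\tau_j$. The levels below $J$ contribute $\lesssim\varepsilon$. Each remaining index contributes $\lesssim2^{-jd}\tau_j$, and satisfies either $a_\ell=\tau_j$ or $Q_\ell\subseteq O_j$. By (B.12), $\mathbb E\|G\|_\Lambda\lesssim r^+$. Moreover, (B.5) gives
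$$\sum_{j<L}\mathbb E\|R\|_{\mathcal I_j}\lesssim L\delta^2+2^{Ld}/n\lesssim r^+.\tag{B.13}$$
Hence $\mathbb E\|mu\|_\Lambda\lesssim r^+$.

For $\ell\in\Lambda'$, write $\sigma=\sigma_\ell$ and take
$$f=\operatorname{sgn}(\theta_\ell)\min\big\{1,\ n\sigma^2(e^{|\theta_\ell|/(2\sigma)}-1)\big\}.$$
Its derivative is at most $|f|/(2\sigma)+n\sigma/2$, whereas $fV'_\ell=|f|/\sigma$. Also, $|f|\,(|\xi_\ell|-1/(2\sigma))\le\sigma\xi_\ell^2/2$. Thus (B.7) and (B.11) give
$$n\bar m_\ell\,\mathbb E[\theta_\ell f]\le\tfrac12n\sigma+\tfrac12\sigma\,\mathbb E\xi_\ell^2+n\bar m_\ell|\theta_{0\ell}|+n\mathbb E|\eta_\ell|+n\mathbb E|R_\ell| .$$
Since $|f|=1$ as soon as $|\theta_\ell|\ge C(1+j-J)\sigma$, we deduce that
$$\mathbb E|(mu)_\ell|\lesssim(1+j-J)\sigma_\ell+|\theta_{0\ell}|+\mathbb E|\eta_\ell|+\mathbb E|R_\ell| .$$
On $\Lambda'$ we have $c_\ell=a_\ell$, and $\|\eta\|_{\Lambda'}\lesssim L\kappa\|u\|_1$. With (B.13), this gives $\mathbb E\|mu\|_{\Lambda'}\lesssim r^++L\kappa\mathcal E$.

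Altogether, $\mathcal E\lesssim r^++L\kappa\mathcal E$. As $L\kappa\to0$, we conclude that $\mathcal E\lesssim r^+$.

**Step 4: the lower bound.** Let $\ell\in\mathcal I_J$. We have
$$\Pi^*|V'_\ell-S_\ell|\lesssim\sqrt n\,\big(1+\Pi^*[\mu(\rho\psi_\ell^2)]\big).$$
For $q=1$ this follows from (B.8). For $q=2$ it follows from (B.7) with $f=\operatorname{clip}((V'_\ell-S_\ell)/\sqrt n)$, since $V''_\ell\simeq n$. Next, (B.7) with $f=\operatorname{clip}(\sqrt nu_\ell/t)$ gives
$$\Pi^*(|u_\ell|<t/\sqrt n)\le tn^{-1/2}\,\Pi^*|V'_\ell-S_\ell| .$$
As $\mathbb E\mu(\rho)\lesssim1$, the expected fraction of $\ell\in\mathcal I_J$ with $|u_\ell|<t/\sqrt n$ is $\lesssim t$. Markov's inequality and (B.2) yield
$$\mathbb P(\|u\|_1\le t\varepsilon)\lesssim t\qquad\text{for all }t>0.\tag{B.14}$$

It remains to treat a level $j$ with $b_j\ge\varepsilon$. Let $F=\sum_{\ell\in\mathcal I_j}F_\ell\psi_\ell$, where $F_\ell=n2^{-jd}a_\ell/V'_\ell(\theta_{0\ell})$, and $F_\ell=0$ if $\theta_{0\ell}=0$. The definition of $a_\ell$ gives $|F_\ell|\lesssim2^{-jd/2}$, so $\|F\|_\infty\lesssim1$. For both priors, $V'_\ell(x)/V'_\ell(\theta_{0\ell})\ge1-2|x-\theta_{0\ell}|/|\theta_{0\ell}|$. By convexity of $V_\ell$ and $a_\ell\le c_\ell$, for $0<t\le1$,
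$$\sum_{\ell\in\mathcal I_j}\big[V_\ell(\theta_\ell)-V_\ell(\theta_\ell-tF_\ell)\big]\ge t\sum_{\ell\in\mathcal I_j}F_\ell V'_\ell(\theta_\ell-tF_\ell)\ge nt\,(b_j-C\|u\|_1-Ct).$$
On the other hand,
$$\mathcal L(w-tF)-\mathcal L(w)=-t\xi(F)+ntG(F)-n\mu\big(\rho\,\phi(-tF)\big).$$
The left sides of these two displays add up to the logarithm of the posterior density ratio between $w-tF$ and $w$.

Take $t=c_*b_j$ for a small constant $c_*>0$, recalling that $b_j\lesssim1$. If $|\xi(F)|\le nb_j/4$, this logarithm is at least $ntb_j/4$ on $\{\Delta_n\le t\}$. The translate of that set by $-tF$ has posterior mass at most one, so
$$\Pi^*(\Delta_n\le c_*b_j)\le e^{-c_*nb_j^2/4}.$$
By Chebyshev's inequality, the condition on $\xi(F)$ fails with probability $\lesssim1/(nb_j^2)$. Since $nb_j^2\ge n\varepsilon^2\to\infty$, this and (B.14) prove the lower bound.

**Step 5: the population loss.** If $2^{Ld}\delta^2=O(1)$, then $\|w\|_\infty=O_{\mathbb P}(1)$ by (B.4). The ratio between $\|\rho-\rho_0\|_{L^1(\nu)}$ and $\|u\|_1$ is then bounded above and below in probability, which transfers the upper bound. If $\delta^2=o(r^-)$, the lower bound transfers by (B.6) and the inequality $|\bar u|\lesssim|\rho-\rho_0|$. ∎

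The first lemma supplies the preliminary rate used above.

**Lemma B.2.** *For $A$ large enough, (B.4) holds. Moreover, for all $k\ge0$,*
$$\mathbb E\|w-P_{L+k}w\|_\infty\lesssim2^{-\gamma k/2}(1+2^{Ld}\delta^2).$$

*Proof.* Since $\mathrm E_{\rho_0}e^{\mathcal L(w)}=1$, Fubini's theorem shows that $\Pi^*\|w\|_\infty$ is almost surely finite. So are $I$ and $\Pi^*K$, because $0\le I=\Pi^*[\xi(u)]-n\Pi^*K-\ln\Pi_n[e^{\mathcal L}]$.

*(a) Comparison of $\mu$ with $\nu$.* Let $\mathcal F$ be a finite family of measurable maps $w\mapsto f_w$ with $|f_w|\le1$. Bounding a maximum of exponentials by their sum, (B.3) and Condition 3.1 give
$$\Pi^*\Big[\max_{f\in\mathcal F}\big\{(\mu-\nu)(f_w)-K_0\nu(f_w^2)\big\}\Big]\le\frac{I+\ln|\mathcal F|+U}n,\tag{B.15}$$
where $U\ge0$ is a random variable with $\mathbb EU\le2$. The choice $f_w=-\bar u^2/(2K_0)$ yields
$$\Pi^*[\nu(\bar u^2)]\lesssim\Pi^*K+(I+U)/n.\tag{B.16}$$

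To control large values of $u$, put $t_j=\varepsilon^{-1}2^{\gamma(j-J)/2}$ and
$$T=\sum_{\ell:\,j\ge L}|g_\ell|^q1\{|g_\ell|>t_j\},\qquad W=\sum_{\ell:\,j\ge L}|\theta_\ell\psi_\ell|\,1\{|g_\ell|>t_j\}.$$
We have $\ln\Pi_n[e^{T/4}]\lesssim\sum_{j\ge J}2^{jd}e^{-t_j/4}\lesssim1$, so $\Pi^*T\lesssim I+1$. By (B.1), a non-zero summand of $W$ is at most $C2^{-\gamma(j-L)}2^{Ld}|g_\ell|^q/n$. On $\Omega$, its support has Lebesgue measure and $\mu$-measure $\lesssim2^{-Ld}$. The terms of level $j$ with $|g_\ell|\le t_j$ add up to at most $C2^{-\gamma(j-J)/2}$. Consequently,
$$|w-P_Lw|\le C_1+W,\qquad\mu(W)+\|W\|_1\lesssim\frac Tn,\qquad\|w-P_{L+k}w\|_\infty\lesssim2^{-\gamma k/2}\Big(1+\frac{2^{Ld}T}n\Big).\tag{B.17}$$

Let $f=P_Lw$ and $B'=2(B+C_1+1)$, so that $(|f|-B'/2)_+\le H(u)+W$. Let $z,y$ lie in one dyadic cube of side $2^{-L-A}$. The gradient bound for the kernel of $P_L$ gives
$$|f(z)-f(y)|\le C2^{-A}\big(B'+\Theta(z)\big),\qquad\Theta(z)=2^{Ld}\int_{|x-z|\le C2^{-L}}(|f(x)|-B')_+\,dx,$$
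with $C$ independent of $A$. If $C2^{-A}\le1/2$, it follows that
$$(|f(z)|-B')_+\le(|f(y)|-B'/2)_++C2^{-A}\Theta(z).$$
Average over $y$ with respect to $\mu$ on the cube, integrate over $z$, and sum over the cubes. For $A$ large, the term involving $\Theta$ is absorbed by the left side. On $\Omega$ this leaves
$$\int(|f|-B')_+\lesssim\mu(H(u)+W)\lesssim K+T/n.$$
Since $H(u)\lesssim\bar u^2+(|f|-B')_++W$, we obtain from (B.16) and (B.17) that
$$n\,\Pi^*\!\int H(u)\le C_2\,(n\Pi^*K+I+U+1).\tag{B.18}$$

*(b) A comparison measure.* Let $w^*=\sum\theta_\ell^*\psi_\ell$ equal $P_Jw_0$ if $q=2$. If $q=1$, let it retain exactly the terms of $w_0$ with $j<L$ and $c_\ell>\tau_j$. Since $\sum_{j<L}\tau_j\lesssim1$, we have $\|w^*\|_\infty\lesssim1$ in both cases. The definition of $\delta$ gives
$$n\|w^*-w_0\|_2^2+\sum_\ell|\theta^*_\ell/\sigma_\ell|^q\lesssim n\delta^2 .$$
Let $\Gamma$ be the law of $w^*+\sum_\ell\tilde\sigma_\ell g_\ell\psi_\ell$. Coordinate by coordinate,
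$$\mathrm{KL}(\Gamma\|\Pi_n)\le\sum_\ell\big[\ln(\sigma_\ell/\tilde\sigma_\ell)+|\theta^*_\ell/\sigma_\ell|^q\big]\lesssim2^{Jd}+n\delta^2\lesssim n\delta^2 .$$
As $\sum_\ell\tilde\sigma_\ell^2\psi_\ell^2\lesssim\varepsilon^2$, we have $\Gamma[e^{w(z)-w^*(z)}]\le1+C\varepsilon^2$. Hence $\Gamma[\phi(u(z))]\lesssim(w^*-w_0)^2(z)+\varepsilon^2$, and $\mathbb E\,\Gamma[K]\lesssim\delta^2$. Jensen's inequality $\ln\Pi_n[e^{\mathcal L}]\ge\Gamma[\mathcal L]-\mathrm{KL}(\Gamma\|\Pi_n)$ now reads
$$I+n\Pi^*K\le\mathrm{KL}(\Gamma\|\Pi_n)+n\Gamma[K]+\Pi^*[\xi(w-w^*)].\tag{B.19}$$

*(c) The noise term.* Set $\zeta_\ell=\xi_\ell$ if $j<J$, or if $q=1$ and $|\xi_\ell|\sigma_\ell>1/8$. Otherwise set $\zeta_\ell=0$. For $q=1$ and $j\ge L$, (B.1) gives on $\Omega$
$$|\xi_\ell|\sigma_\ell\lesssim n2^{-Ld}2^{jd/2}\sigma_\ell\lesssim2^{-\gamma(j-L)},$$
uniformly in $A$. We fix $A$ so large that part (a) applies and $\zeta_\ell=0$ for $j\ge L+A$. Then $\zeta=\sum\zeta_\ell\psi_\ell$ satisfies $\|\zeta\|_\infty\lesssim2^{Ld/2}\sqrt n\ln n=o(n)$. For $J\le j<L+A$ we have $\mathbb E\zeta_\ell^2\le64\sigma_\ell^2\,\mathbb E\xi_\ell^4\lesssim n^2\sigma_\ell^2$, so $\mathbb E\|\zeta\|_2^2\lesssim n^2\varepsilon^2$.

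Decompose
$$\xi(w-w^*)=\langle\zeta,u\rangle+\langle\zeta,w_0-w^*\rangle+\sum_\ell(\xi_\ell-\zeta_\ell)\theta_\ell-\sum_\ell(\xi_\ell-\zeta_\ell)\theta^*_\ell .$$
The four terms are bounded as follows.

* With $t=1/(4C_2)$, we have $\|\zeta\|_\infty\le tn$, and so $|\zeta u|\le tnH(u)+\zeta^2/(tn)$ pointwise.
* The second term is at most $\|\zeta\|_2^2/n+n\|w_0-w^*\|_2^2$.
* By (B.3) applied to four times the third term, its posterior mean is at most $I/4+C\sum_{\ell:\,j\ge J}\xi_\ell^2\sigma_\ell^2$. The last sum has expectation $\lesssim n\varepsilon^2$.
* The fourth term vanishes for $q=2$. For $q=1$, its modulus is at most $\sum|\theta_\ell^*|/\sigma_\ell\lesssim n\delta^2$.

Insert these bounds and (B.18) into (B.19). The right side becomes at most $(I+n\Pi^*K)/2$ plus a variable with expectation $\lesssim n\delta^2$. Together with (B.18), this proves the first part of (B.4), and also gives $\mathbb ET\lesssim n\delta^2$. The supremum norm bounds follow from (B.17) and $\|P_Lw\|_\infty\lesssim1+2^{Ld}\int H(u)$. ∎

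The second lemma shows that the non-linearity, the randomness of the covariates and the roughness of $\rho_0$ enter the linearisation error only at second order.

**Lemma B.3.** *The estimates (B.5) and (B.6) hold.*

*Proof.* Write
$$R=\rho_0\bar u\,(\mu-\nu)+\rho_0(e^u-1-\bar u)\,\mu+\big[(\rho_0v-m)\bar u-m(u-\bar u)\big]dz .$$
We have $|u-\bar u|\le H(u)$, $|e^u-1-\bar u|\lesssim\phi(u)$ and $|\rho_0v-m|\lesssim|w_0-P_iw_0|$. The last two summands therefore have total variation $\lesssim K+\int H(u)+\|w_0-P_iw_0\|_2^2$. The same bound holds for the $L^1$-norm of their projection.

The $L^1$-norm of the projection of the first summand is at most a multiple of
$$\max_{\pm}\ (\mu-\nu)\Big(\rho_0\bar u\sum_k\pm2^{-jd/2}\varphi_{jk}\Big),$$
where the maximum runs over all choices of signs. These functions are bounded in modulus by $C|\bar u|$, and the logarithm of their number is $\lesssim2^{jd}$. After dividing them by $C$, (B.15) and (B.4) bound the expectation of the maximum by a multiple of $\delta^2+2^{jd}/n$. This proves (B.5).

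The same pointwise inequalities give
$$\Delta_n\lesssim\nu(|\bar u|)+\big((\mu-\nu)(|\bar u|)\big)_++K+\int H(u).$$
Then (B.6) follows from (B.4) and from (B.15) with $\mathcal F=\{0,|\bar u|\}$. ∎

### B.1 Proof of Theorem 3.2

We begin with three observations that apply to both priors. First, every $w_0\in\mathcal B^\beta_p$ satisfies $c_\ell\lesssim2^{-j\beta_\infty}$. Writing $c_\ell=c_\ell^pc_\ell^{1-p}$ gives
$$2^{-jd}\sum_{\ell\in\mathcal I_j}c_\ell\lesssim2^{-j\beta_1}.\tag{B.20}$$

Second, suppose that $s\ge d$ and $\sum_{\ell\in\mathcal I_j}c_\ell\lesssim1$ for all $j$. By (B.20), the latter holds if $\beta p\ge d$. Since $q\alpha>d$,
$$\delta^2\lesssim\varepsilon^2+\sum_j2^{-jd}\min(1,2^{q\alpha(j-L)})\lesssim\varepsilon^2+2^{-Ld}\lesssim2^{-Ld}.\tag{B.21}$$
The last step uses $2^{Ld}\lesssim2^{Jd}/\varepsilon\lesssim\varepsilon^{-2}$. In this case, the upper bound of Theorem B.1 holds for the population loss.

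Third, fix $\chi\in(\beta_\infty,\beta)$, so that $0<p(\beta-\chi)<d$. Let $w_{j,\chi}$ have exactly $\lfloor B^p2^{j(d-p(\beta-\chi))}\rfloor$ non-zero coefficients, all at level $j$ and with $c_\ell=2^{-j\chi}$. For large $j$, this function belongs to $\mathcal B^\beta_p$. Whenever $j\to\infty$ and $a_\ell\simeq c_\ell$, it satisfies
$$b_j\simeq2^{-j(p\beta+(1-p)\chi)},\qquad\delta^2=\varepsilon^2+2^{-j\chi}b_j=o(r^-).\tag{B.22}$$
The lower bound of Theorem B.1 then holds in both losses. The same is true of $w_0=0$, which shows that the exponent never exceeds $s/(2s+d)$.

Now let $q=2$. By (B.20), $b\lesssim\sum_j\min(1,2^{2\alpha(j-J)})2^{-j\beta_1}$. This is $\lesssim2^{-J\beta_1}$ if $\beta_1<2\alpha$, and $\lesssim J2^{-2\alpha J}$ otherwise. The upper bounds on the loss follow from Theorem B.1.

Conversely, apply (B.22) with $j=J$ and let $\chi\downarrow\beta_\infty$. This bounds the exponent by $\beta_1/(2s+d)$. Finally, take $w_0=\psi_\ell/\ln n$ with $\ell\in\mathcal I_0$. Then $b_0=2^{-2\alpha J}/\ln n$ and $\delta^2=o(r^-)$, which bounds the exponent by $2\alpha/(2s+d)$. ∎

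### B.2 Proof of Theorem 3.3

Here $\tau_j\simeq2^{\alpha j-(\alpha+s)J}$, so $\tau_j\simeq2^{-j\chi}$ at the level $j_\chi=\lceil J(\alpha+s)/(\alpha+\chi)\rceil$. From $a_\ell\le\tau_j^{1-p}c_\ell^p$ and (B.20),
$$b_j\lesssim\min\big\{\tau_j,\ \tau_j^{1-p}2^{-j\beta p},\ 2^{-j\beta_1}\big\}.$$
Use the first bound for $j\le j_\beta$, the third for $j\ge j_{\beta_\infty}$, and the second in between. Each is geometric in $j$, and they agree up to constants at the two junctions. Hence
$$b\lesssim(\ln n)\big(2^{-\beta j_\beta}+2^{-\beta_1j_{\beta_\infty}}\big).$$
As $\delta^2\lesssim\varepsilon^2+b$, Theorem B.1 shows that the exponent is at least (3.2). For the converse, use $w_0=0$, and apply (B.22) with $j=j_\chi$, letting $\chi\uparrow\beta$ and $\chi\downarrow\beta_\infty$.

After division by $2s+d$, the first term of (3.2) is strictly increasing in $s$, and the second is strictly decreasing. Both equal $\beta/(2\beta+d)$ at $s=\beta$, so minimaxity requires $s=\beta$. The condition on the third term then reads $\beta_1(\alpha+\beta)\ge\beta(\alpha+\beta_\infty)$. Substituting $\beta_1=\beta_\infty+p(\beta-\beta_\infty)$ reduces it to $p(\alpha+\beta)\ge\alpha$.

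Suppose that $s=\beta$ and $p(\alpha+\beta)>\alpha$. We have $b_j\lesssim\tau_j$ for $j\le J$, and $b_j\lesssim\varepsilon2^{(j-J)(\alpha-p(\alpha+\beta))}$ for $j\ge J$. Thus $b\lesssim\varepsilon$. Further,
$$\delta^2-\varepsilon^2\lesssim\sum_j\min(1,\tau_j)2^{-j\beta p}\lesssim(\ln n)\big(\varepsilon2^{-\alpha J}+\varepsilon^{p(\alpha+\beta)/\alpha}\big).$$
So $\delta^2$ is polynomially smaller than $\varepsilon$, and $r^+\lesssim\varepsilon$. The statements about the population loss follow from (B.21) and (B.22). ∎

### B.3 Proof of Theorem 3.4

At each level, $c_\ell\lesssim2^{-j\beta}$ for all but boundedly many indices, and the exceptions satisfy $c_\ell\lesssim1$. Since $\beta\ge1$, we have $\sum_{\ell\in\mathcal I_j}c_\ell\lesssim1$, and (B.21) gives $\delta^2\lesssim2^{-L}$. For $q=2$, we have $b\lesssim\sum_j2^{-j}\min(1,2^{2\alpha(j-J)})\lesssim2^{-L}$. For $q=1$, using $s\le\beta$,
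$$b\lesssim\sum_j\min(\tau_j,2^{-j\beta})+\sum_j2^{-j}\min(1,\tau_j)\lesssim\varepsilon+2^{-L}.$$
Now $\varepsilon\simeq h_n^s$, while $2^{-L}\simeq h_n$ for $q=2$ and $2^{-L}\simeq h_n^{1+s/\alpha}$ for $q=1$. The upper bounds follow from Theorem B.1.

For the lower bounds, by Step 5 and (B.14), it suffices to show that $2^L\|u\|_1$ is bounded away from zero in probability. Consider the interval of half-length $t2^{-L}$ centred at a jump of height $a>0$. The oscillation of $w$ over it is at most
$$2\|w-P_{L+k}w\|_\infty+Ct2^k\|w\|_\infty .$$
By Lemma B.2, this has expectation $\lesssim2^{-\gamma k/2}+t2^k$. Choosing $k$ large and then $t$ small, the oscillation is below $a/4$ with probability as close to one as desired. On that event, for large $n$, we have $|u|\ge a/4$ on one half of the interval. Hence $\|u\|_1\ge at2^{-L}/4$. ∎
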